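Claude

*Autonomous unpublished manuscript*

UDC 519.3

MATHEMATICS

# A SHORT PROOF OF LEVITIN'S CRITERION FOR MINIMIZING SEQUENCES, IN CORRECTED FORM

**Abstract.** We prove Levitin's criterion for minimizing sequences in constrained problems with functionals of maximum type. The proof examines one auxiliary functional along a segment. The printed statement needs three qualifications. For necessity, the smooth part of the constraint is also assumed uniformly continuous if the level set is unbounded. For sufficiency (convex problems with a Slater point), the sequence is assumed to be bounded and to lie eventually in the level set on which smoothness is required. Examples show that none of the three can be omitted.

Consider the minimization of a functional $f_0$ over a nonempty set $Q=\{u\in S: f(u)\le 0\}$, where $S$ is a closed convex subset of a real Banach space $E$. Suppose that $\mu=\inf_Q f_0$ is finite, and write $Q_\lambda=\{u\in Q: f_0(u)\le\lambda\}$. A sequence $v^n\in Q$ is *minimizing* if $f_0(v^n)\to\mu$. Theorem 4 of E. S. Levitin's note $({}^1)$, stated there without proof, characterizes such sequences by first derivatives at the points $v^n$ themselves. We state the criterion in 1°, prove it in 2°, and justify the changes to its hypotheses in 3°.

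**1°.** Let

$$f_0=J_0+\varphi_0,\quad \varphi_0(u)=\sup_{c\in A_0}\langle c,P_0(u)\rangle;\qquad f=J+\varphi,\quad \varphi(u)=\sup_{c\in A}\langle c,P(u)\rangle .$$

Here $J_0,J$ are Fréchet differentiable functionals on $E$, and $P_0,P$ are Fréchet differentiable operators from $E$ into Banach spaces $X_0,X$. The sets $A_0\subset X_0'$, $A\subset X'$ are nonempty and bounded, so $f_0,f$ are continuous. For $v\in Q$ and $\delta>0$ put

$$B(v,\delta)=\{J'(v)+[P'(v)]^*c:\ c\in A,\ \varphi(v)-\langle c,P(v)\rangle\le\delta\},$$

and form $B_0(v,\delta)$ in the same way from $J_0,P_0,A_0,\varphi_0$. Following $({}^1)$, set

$$H(v,\delta)=\begin{cases}B_0(v,\delta)\cup B(v,\delta),& f(v)\ge-\delta,\\ B_0(v,\delta),& f(v)<-\delta,\end{cases}\qquad \gamma(v,\delta)=\inf_{u\in S_v}\ \sup_{l\in H(v,\delta)}\langle l,u-v\rangle .$$

For bounded $S$ one takes $S_v=S$. In general we allow any sets such that

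$$\{u\in S:\|u-v\|\le\rho_0\}\subset S_v\subset\{u\in S:\|u-v\|\le\rho\},\tag{1}$$

with $\rho_0,\rho>0$ independent of $v$. The choice $u=v$ shows that $\gamma(v,\delta)\le0$. The condition to be studied is

$$\lim_{\delta\to0}\ \liminf_{n\to\infty}\gamma(v^n,\delta)=0.\tag{2}$$

**Theorem.** *Suppose that, for some $\lambda\in(\mu,+\infty]$, the maps $J_0,P_0,P$ are uniformly continuous on $Q_\lambda$ and the derivatives $J_0',J',P_0',P'$ are Lipschitz on $Q_\lambda$. If $Q_\lambda$ is unbounded, suppose that $J$ too is uniformly continuous on it.*

*(i) Every minimizing sequence satisfies (2). In fact, $\gamma(v^n,\delta)\to0$ for each fixed $\delta>0$.*

*(ii) Let $f_0,f$ be convex, and let $f(\bar u)<0$ for some $\bar u\in S$. Then every bounded sequence $v^n\in Q$ that satisfies (2) and lies in $Q_\lambda$ for large $n$ is minimizing.*

**Remark 1.** For bounded $S$, part (i) adds nothing to the hypotheses of $({}^1)$. Part (ii) then adds only that $v^n\in Q_\lambda$ for large $n$, which is true of every minimizing sequence.

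**Remark 2.** The inclusions (1) express conditions a)–c) of $({}^1)$, with the step in b) measured in norm. This agrees with the example given there, a linear manifold intersected with a ball. Without this normalization, b) and c) would force $S$ to be bounded.

**2°.** We turn to the proof. Fix $v\in Q_\lambda$. By *branches* we mean all the functionals

$$g(u)=J_0(u)+\langle c,P_0(u)\rangle-f_0(v)\quad(c\in A_0),\qquad g(u)=J(u)+\langle c,P(u)\rangle\quad(c\in A).$$

Their supremum is

$$F(u)=\max\{f_0(u)-f_0(v),\ f(u)\}.$$

Thus $F(v)=0$, and every point of $S$ at which $F\le0$ belongs to $Q_\lambda$. We use two consequences of the definitions and hypotheses. First,

$$\{g'(v):g(v)\ge-\delta\}\subset H(v,\delta)\subset\{g'(v):g(v)\ge-2\delta\}.\tag{3}$$

Indeed, a branch of the first kind contributes to $H(v,\delta)$ exactly when $g(v)\ge-\delta$. For a branch of the second kind, $-g(v)$ is the sum of the nonnegative numbers $-f(v)$ and $\varphi(v)-\langle c,P(v)\rangle$, and the branch contributes exactly when both are at most $\delta$.

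Second, there is a function $\omega$, independent of $v$ and $g$, with $\omega(t)\to0$ as $t\to0$, such that

$$|g(w)-g(v)|+\rho\|g'(w)-g'(v)\|\le\omega(t)\quad\text{if }\ [v,w]\subset Q_\lambda,\ \ \|w-v\|\le\rho t.\tag{4}$$

(We allow $\omega$ to be infinite away from zero.) Since $A_0,A$ are bounded, this follows from the uniform continuity of the data and their derivatives. Only the increment of $J$ for bounded $Q_\lambda$ needs comment. In that case the Lipschitz map $J'$ is bounded on $Q_\lambda$, and the mean value theorem applies on $[v,w]$.

*Proof of (i).* Take any $\varepsilon\in(0,1)$ with $\varepsilon+\omega(\varepsilon)\le\delta$. Let $v=v^n$, with $n$ so large that $v\in Q_\lambda$ and $f_0(v)<\mu+\varepsilon^2$. Given $u\in S_v$, put $h=u-v$. By continuity, there is a largest $t\in[0,1]$ such that

$$F(v+sh)\le-\varepsilon s\quad\text{for all }s\in[0,t].$$

Put $w=v+th$. Then $[v,w]\subset Q_\lambda$ and $\varepsilon t\le f_0(v)-f_0(w)<\varepsilon^2$, so $t<\varepsilon<1$. By the maximality of $t$, there are numbers $s_k\downarrow0$ and branches $g_k$ with

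$$g_k(w+s_kh)>-\varepsilon t-\varepsilon s_k,\qquad\text{while}\qquad g_k(w)\le-\varepsilon t .$$

Differentiability at $w$ and the boundedness of $A_0,A$ give

$$g_k(w+s_kh)-g_k(w)=s_k\langle g_k'(w),h\rangle+o(s_k)=O(s_k).$$

Hence, for large $k$, the branch $g=g_k$ satisfies $g(w)\ge-\varepsilon$ and $\langle g'(w),h\rangle\ge-2\varepsilon$. Since $\|w-v\|\le\rho\varepsilon$, (4) yields

$$g(v)\ge-\varepsilon-\omega(\varepsilon)\ge-\delta,\qquad \langle g'(v),h\rangle\ge-2\varepsilon-\omega(\varepsilon).$$

By (3), $g'(v)\in H(v,\delta)$. As $u\in S_v$ was arbitrary,

$$-2\varepsilon-\omega(\varepsilon)\le\gamma(v^n,\delta)\le0$$

for all large $n$. Since $\varepsilon$ can be taken arbitrarily small, (i) follows. ∎

*Proof of (ii).* Suppose that $f_0(v^n)\ge b>\mu$ for infinitely many $n$. Take a point of $Q$ at which $f_0<b$ and move it slightly towards $\bar u$. This gives $z\in S$ and $a>0$ with $f_0(z)\le b-a$ and $f(z)\le-a$. Since the sequence is bounded, there is $\theta\in(0,1]$ with $\theta\|z-v^n\|\le\rho_0$ for all $n$.

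Let $v=v^n\in Q_\lambda$ satisfy $f_0(v)\ge b$, and put $h=\theta(z-v)$. Then $v+h\in S_v$ by (1). The functional $F$ is convex, $F(v)=0$ and $F(z)\le-a$, so

$$F(v+sh)\le-a\theta s\qquad(0\le s\le1).\tag{5}$$

In particular, $[v,v+h]\subset Q_\lambda$. Let $\delta<1$ and $t=\sqrt\delta$. For each branch with $g(v)\ge-2\delta$, the mean value theorem gives a point $w\in[v,v+th]$ at which

$$\langle g'(w),h\rangle=\frac{g(v+th)-g(v)}{t}\le-a\theta+2\sqrt\delta .$$

By (3) and (4), therefore,

$$\gamma(v^n,\delta)\le-a\theta+2\sqrt\delta+\omega(\sqrt\delta)$$

for infinitely many $n$. As $\delta\to0$, this contradicts (2). ∎

**Remark 3.** If every branch is convex, the requirement $v^n\in Q_\lambda$ can be dropped from (ii). Indeed, (3) and (5) do not use it, and the last step can be replaced by

$$\langle g'(v),h\rangle\le g(v+h)-g(v)\le-a\theta+2\delta .$$

This covers convex $J_0,J$ combined with operators satisfying the cone-convexity condition of $({}^1)$. For these problems, with $S$ bounded, Levitin's statement holds as printed.

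**Remark 4.** The devices used above are classical. Nearly active constraints occur in Zoutendijk's methods of feasible directions $({}^2)$. The functional $F$ is the improvement function associated with Huard's method of centres; see $({}^{3,4})$. The choice of $t$ in (i) is the one made in the usual proof of the mean value inequality, and it plays the part of Ekeland's principle $({}^5)$ on a segment.

The simplification comes from combining them. A direct descent argument estimates the nearly active and the remaining branches separately, for the objective and for the constraint. It must then find a common step and check that the step stays in $Q_\lambda$, where alone the estimates are available. Here (3) removes the distinction between objective and constraint. The choice of $t$ keeps the segment in $Q_\lambda$ and produces the one branch that has to be estimated. No formula for the derivative of a maximum, separation theorem, multiplier rule or weak compactness is used, nor is the completeness of $E$.

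**3°.** We now show that the statement becomes false if any one of the three added hypotheses is omitted. Below, $\delta<1$, and operators that are not mentioned are zero. In each example $J_0,P_0,P$ are Lipschitz on all of $E$. In the first two, $S=E$ is the Euclidean plane and $S_v$ is the closed unit disc about $v$, a choice expressly allowed in $({}^1)$.

**Example 1** (uniform continuity of $J$). Let

$$f_0=J_0=\arctan x\cdot\arctan y,\qquad f=J=1-xy .$$

Both gradients are Lipschitz on $E$, and $f_0>0$ on $Q$. For $v^n=(2/n,\,n)$ we have $f(v^n)=-1$ and $f_0(v^n)\to0$, so this sequence is minimizing. Nevertheless

$$\gamma(v^n,\delta)=-\|f_0'(v^n)\|\to-\pi/2 .$$

The absence of $J$ from the uniform continuity hypothesis may be only a misprint in the English text of $({}^1)$, which is the text used here.

**Example 2** (boundedness of the sequence). Let

$$f_0=J_0=\sqrt{1+x^2+y^2}-y,\qquad f=J\equiv-1,\qquad\lambda=2 .$$

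The functional $f_0$ is convex and has bounded first and second derivatives, and $\mu=0$. At $v^n=(n,\,n^2/2)$ we have $f_0(v^n)=1$, so the sequence lies in $Q_\lambda$ and is not minimizing. Yet

$$\gamma(v^n,\delta)=-\|f_0'(v^n)\|=-\frac{\sqrt{n^2+1}}{1+n^2/2}\to0 .$$

This behaviour of convex functions at infinity is well known. Auslender and Crouzeix $({}^6)$ studied the class of functions for which it does not occur.

**Example 3** (membership in $Q_\lambda$). Let $E=\mathbb R$, $S=[-1,1]$, $f=J\equiv-1$, $J_0=0$, and

$$P_0(u)=(u,\ u-q(u)),\qquad A_0=\{(1,0),(0,1)\},\qquad q(u)=u^2\sin^2(1/u),\quad q(0)=0 .$$

The function $q$ is differentiable, with $q'(0)=0$ and $q'(u)=2u\sin^2(1/u)-\sin(2/u)$ for $u\ne0$. Thus $|q'|\le3$. Since $q\ge0$, we have $f_0(u)=\varphi_0(u)=u$, which is convex, and $\mu=-1$. For $\lambda=-1/2$ the derivative $P_0'$ is Lipschitz on $Q_\lambda=[-1,-1/2]$.

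Take $v^n=(\pi n-\pi/4)^{-1}$. Then $q(v^n)\to0$ and $q'(v^n)=1+v^n$, so $H(v^n,\delta)=\{1,-v^n\}$ for large $n$. These two numbers have opposite signs, whence $\gamma(v^n,\delta)=0$. But $f_0(v^n)\to0>\mu$.

We end with the closest related work. Levitin's longer paper $({}^7)$ is devoted to a minimization method for nonsmooth problems. Its text was not available to us, so the comparison in Remark 4 is with the standard descent argument, and we do not know whether the qualifications above appear there. Relations between minimizing and stationary sequences in constrained problems were later studied by Chou, Ng and Pang $({}^8)$. Cuong and Kruger $({}^9)$ obtain necessary conditions in dual form for more general problems, by means of Ekeland's principle and subdifferential sum rules; see also $({}^{10})$.

## CITED LITERATURE

[1] E. S. Levitin, On necessary and sufficient conditions under which a given sequence is minimizing, *Dokl. Akad. Nauk SSSR* (1968); English translation, SovietRxiv.

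[2] G. Zoutendijk, *Methods of Feasible Directions*, Elsevier (1960).

[3] P. Huard, in *Nonlinear Programming* (J. Abadie, ed.), North-Holland (1967).

[4] E. Polak, *Optimization: Algorithms and Consistent Approximations*, Springer (1997).

[5] I. Ekeland, *J. Math. Anal. Appl.*, **47**, 324–353 (1974).

[6] A. Auslender, J.-P. Crouzeix, *Ann. Inst. H. Poincaré, Anal. Non Linéaire*, **S6**, 101–121 (1989).

[7] E. S. Levitin, *Zh. Vychisl. Mat. Mat. Fiz.*, **9**, No. 4, 783–806 (1969).

[8] C.-C. Chou, K.-F. Ng, J.-S. Pang, *SIAM J. Control Optim.*, **36**, No. 6 (1998).

[9] N. D. Cuong, A. Y. Kruger, arXiv:2502.19884 (2025).

[10] N. D. Cuong, A. Y. Kruger, N. H. Thao, arXiv:2609.11232 (2026).
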